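# Exact Convergence Conditions for the Relaxed Stochastic Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the nonincreasing step-sizes $\gamma_n$ and the relaxation parameters $\lambda_n$ for which the stochastic proximal gradient algorithm converges weakly, almost surely, on every convex composite problem in a Hilbert space. For i.i.d. sampling of smooth convex losses, this happens if and only if $(\lambda_n\gamma_n)$ satisfies the Robbins–Monro conditions and $\gamma_n\sum_{k\le n}\lambda_k\gamma_k$ is bounded. Thus the usual hypothesis $\sum_n\lambda_n\gamma_n^2<\infty$ can be weakened. We show that it becomes necessary if the law of the noise may change with time, or if the steps may be taken in any order. We also prove a non-asymptotic bound in expectation, with a corresponding lower bound.

## 1. Introduction

The stochastic proximal gradient (SPG) algorithm minimizes the sum of a smooth convex function $L$ and a proximable convex function $R$, using unbiased estimates of $\nabla L$. In the form studied by Rosasco, Villa and Vũ [18] it has two parameters. A forward-backward step of size $\gamma_n$ produces a trial point, and the iterate moves a fraction $\lambda_n$ of the way towards it. The almost sure convergence results of [18] assume

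$$\sum_n\lambda_n\gamma_n=\infty,\qquad \sum_n\lambda_n\gamma_n^2<\infty. \tag{A4}$$

The two parameters enter (A4) differently. Yet when $R=0$ the iterates depend only on $\lambda_n\gamma_n$, and the classical requirement is the weaker $\sum_n\lambda_n^2\gamma_n^2<\infty$. In this paper we ask whether the missing factor $\lambda_n$ is an artifact of the proof, and what the exact condition is. For i.i.d. sampling, it lies strictly between the two candidates.

### 1.1. Contribution and previous work

Almost sure convergence is proved in [18] under uniform convexity and, along a subsequence, under strict convexity and weak continuity of the gradient. Without relaxation, convergence for merely convex objectives was later established in various settings [2, 13, 15], and last-iterate bounds on the objective are given in [11, 19]. In that case the two candidate conditions coincide. Relaxation is allowed in [10], under summability conditions on the errors. The results on stochastic Krasnosel'skiĭ–Mann iterations [9, 12] require only $(\lambda_n)\in\ell^2\setminus\ell^1$. However, they concern fixed points of a single mean operator, and for SPG with a constant step-size these are in general not minimizers. To our knowledge, no necessary and sufficient condition on the pair $(\lambda_n,\gamma_n)$ has been given.

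Our main result, Theorem 3.2, gives such a condition for i.i.d. sampling and nonincreasing step-sizes. It concerns the iterates themselves, and assumes neither boundedness nor uniqueness of the solution. It covers schedules such as $\lambda_n=\gamma_n=n^{-1/3}$, for which the errors in the usual quasi-Fejér inequality are not summable. Theorem 3.3 identifies the role of (A4): it is equivalent to convergence under all martingale noise, and also to convergence under i.i.d. sampling for every rearrangement of the schedule.

The main new tool is a Lyapunov function for the mean dynamics (Proposition 4.1). Several other ingredients come from earlier work. The mean dynamics is a quadratic penalty method, for which (A4) plays the role of the integrability condition of Attouch and Czarnecki [3, 4]. Pairing a decreasing smoothing parameter with an averaged auxiliary point recalls Nesterov's excessive gap technique [16]. Subtracting the Lyapunov functions of two solutions is Opial's argument, in the form used for Nesterov's method in [14]. Measuring the noise at a solution follows [5], and the passage from deterministic to perturbed sequences is an almost-orbit argument [1]. Our oscillating examples superpose perturbations at many scales, in the spirit of [7, 8].

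Section 2 describes the setting and Section 3 states the results. Section 4 proves the positive statements and Section 5 constructs the counterexamples. A complementary result is proved in Appendix A.

**Notation and basic definitions.** $\mathcal H$ is a real separable Hilbert space, and $\Gamma_0(\mathcal H)$ is the set of proper lower semicontinuous convex functions on it. For $f\in\Gamma_0(\mathcal H)$, $\operatorname{prox}_f x$ is the minimizer of $f+\frac12\|\cdot-x\|^2$. We write $\iota_C$ for the indicator function of $C$, $x_+=\max\{x,0\}$, and $P$ for the projection of $\mathbb R$ onto $[-1,1]$.

## 2. Problem setting and examples

### 2.1. Problem

**Problem 2.1.** Let $R\in\Gamma_0(\mathcal H)$, and let $L\colon\mathcal H\to\mathbb R$ be convex with $\beta$-Lipschitz gradient. Minimize $T=L+R$. The solution set $S$ is assumed nonempty, and we fix $\overline w\in S$.

**Algorithm 2.2 (SPG).** Let $\gamma_n>0$ and $\lambda_n\in(0,1]$ be deterministic, and let $w_1$ and $G_n$ be square integrable random vectors. For $n\ge1$ set

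$$y_n=\operatorname{prox}_{\gamma_nR}(w_n-\gamma_nG_n),\qquad w_{n+1}=(1-\lambda_n)w_n+\lambda_ny_n .$$

We call $(\lambda_n,\gamma_n)_{n\ge1}$ the *schedule*, and put

$$\eta_n=\lambda_n\gamma_n,\qquad t_n=\sum_{k=1}^n\eta_k,\qquad t_0=0 .$$

**Condition 2.3.** Besides (A4), we consider the following conditions.

- **(RM)** $\sum_n\eta_n=\infty$ and $\sum_n\eta_n^2<\infty$.
- **(B)** $\sup_n\gamma_nt_n<\infty$.

If $(\gamma_n)$ is nonincreasing, then $\gamma_nt_n\le\sum_{k\le n}\lambda_k\gamma_k^2$. In that case (A4) implies both (RM) and (B). Together, (RM) and (B) imply $\gamma_n\to0$.

### 2.2. Two models for the noise

Let $\mathbb E_n$ denote conditional expectation given $\mathcal A_n=\sigma(w_1,\dots,w_n)$.

**Model (M): martingale noise.** For some constant $C$ and all $n$,

$$\mathbb E_nG_n=\nabla L(w_n),\qquad \mathbb E_n\|G_n-\nabla L(w_n)\|^2\le C\big(1+\|\nabla L(w_n)\|^2\big).$$

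These are assumptions (A1) and (A2) of [18], with bounded coefficients.

**Model (S): sampling.** We have $L=\mathbb E F(\cdot,\xi)$ and $\nabla L=\mathbb E\nabla F(\cdot,\xi)$, where each $F(\cdot,\xi)$ is convex with $\beta$-Lipschitz gradient, and

$$\sigma^2=\mathbb E\|\nabla F(\overline w,\xi)-\nabla L(\overline w)\|^2<\infty .$$

The estimates are $G_n=\nabla F(w_n,\xi_n)$, where the $\xi_n$ are independent copies of $\xi$, independent of $w_1$.

Model (S) includes finite sums of smooth convex losses sampled with replacement. It also includes additive centered i.i.d. noise of finite variance, by taking $F(w,\xi)=L(w)+\langle\xi,w\rangle$.

A schedule is *admissible* for a model if, for every $\mathcal H$, every instance of Problem 2.1, every $w_1$ and all estimates in that model, $(w_n)$ almost surely converges weakly to a point of $S$.

## 3. Main results and discussion

### 3.1. A bound in expectation

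**Theorem 3.1.** *Consider model (S). Suppose that $(\gamma_n)$ is nonincreasing and $4\beta\gamma_1\le1$. Then, for every $n$,*

$$\mathbb E\|w_{n+1}-\overline w\|^2\le4\,\mathbb E\|w_1-\overline w\|^2+14\sigma^2\max_{k\le n}\gamma_kt_k+4\sigma^2\sum_{j\le n}\eta_j^2 . \tag{3.1}$$

*Conversely, for every $k\le n$ with $t_k\ge\gamma_k$, there is an instance in $\mathbb R^2$ with $L=0$, $\sigma=1$ and $w_1=\overline w$ such that*

$$\mathbb E\|w_{n+1}-\overline w\|^2\ge\frac1{48}\Big(\gamma_kt_k+\sum_{j\le n}\eta_j^2\Big). \tag{3.2}$$

The quasi-Fejér argument gives a bound involving $\sum_{k\le n}\eta_k\gamma_k$. This is the area under the graph of the step-size as a function of the time $t$. In (3.1) it is replaced by the area of the largest rectangle under that graph.

### 3.2. Almost sure convergence

**Theorem 3.2.** *Let $(\gamma_n)$ be nonincreasing. The schedule is admissible for model (S) if and only if (RM) and (B) hold.*

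*Suppose that (RM) holds and (B) fails. Take $L=0$, $w_1=0$ and $G_n=\pm e$, with a fixed unit vector $e$ and independent fair signs. Then:*

*(a) there is a continuous convex $R$ on $\ell^2$, with a unique minimizer, for which $(w_n)$ is almost surely unbounded;*

*(b) if $\gamma_n\to0$, there is $R\in\Gamma_0(\mathbb R^2)$, whose solution set is a segment, for which $(w_n)$ almost surely fails to converge.*

The next theorem shows that both the fixed sampling law and the order of the steps matter.

**Theorem 3.3.** *Let $(\gamma_n)$ be nonincreasing. The following are equivalent.*

*(i) Condition (A4) holds.*

*(ii) The schedule is admissible for model (M).*

*(iii) For every permutation $\pi$ of the positive integers, $(\lambda_{\pi(n)},\gamma_{\pi(n)})_{n\ge1}$ is admissible for model (S).*

The sufficiency of (A4) is in line with the results cited in Section 1.1. The point of Theorem 3.3 is its necessity. Evaluating the sums for power laws gives the following.

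**Corollary 3.4.** *Let $\gamma_n=c_1n^{-\alpha}$ and $\lambda_n=c_2n^{-\alpha'}$, where $c_1>0$, $0<c_2\le1$ and $\alpha,\alpha'\ge0$. The schedule is admissible*

- *for (M) if and only if $\alpha+\alpha'\le1$ and $2\alpha+\alpha'>1$;*
- *for (S) if and only if it is admissible for (M), or $2\alpha+\alpha'=1$ and $0<\alpha<\frac12$.*

Under the uniform convexity hypothesis of [18], condition (B) can be replaced by $\gamma_n\to0$.

**Proposition 3.5.** *Suppose that $\langle\nabla L(w)-\nabla L(\overline w),w-\overline w\rangle\ge\phi(\|w-\overline w\|)$ for all $w$, where $\phi\ge0$ is nondecreasing and vanishes only at $0$. If (RM) holds and $\gamma_n\to0$, then $w_n\to\overline w$ almost surely in either model.*

By Theorem 3.2(a), uniqueness of the solution would not suffice here.

## 4. Proof of the main results

We normalize $\min T=0$ and use the following facts from [6]. For $f\in\Gamma_0(\mathcal H)$, the map $\operatorname{prox}_{\gamma f}$ is nonexpansive, and $y=\operatorname{prox}_{\gamma f}x$ if and only if $(x-y)/\gamma\in\partial f(y)$. The Moreau envelope $x\mapsto\min_y\{f(y)+\|y-x\|^2/(2\gamma)\}$ is convex, and its gradient $(\mathrm{Id}-\operatorname{prox}_{\gamma f})/\gamma$ is $\gamma^{-1}$-Lipschitz. If $f$ is convex with $\beta$-Lipschitz gradient, then

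$$\|\nabla f(x)-\nabla f(y)\|^2\le\beta\langle\nabla f(x)-\nabla f(y),x-y\rangle . \tag{4.1}$$

We also use the Robbins–Siegmund theorem [17]. Suppose that nonnegative adapted sequences satisfy $\mathbb E_nX_{n+1}\le(1+a_n)X_n+b_n-c_n$, with $\sum_n(a_n+b_n)<\infty$ almost surely. Then almost surely $X_n$ has a finite limit and $\sum_nc_n<\infty$.

### 4.1. The mean recursion

Let $\zeta$ be a centered random vector with $\nu^2=\mathbb E\|\zeta\|^2<\infty$. We first study the deterministic recursion

$$u_{n+1}=(1-\lambda_n)u_n+\lambda_n\,\mathbb E\operatorname{prox}_{\gamma_nT}(u_n-\gamma_n\zeta). \tag{4.2}$$

Define

$$M_\gamma(u)=\mathbb E\min_y\Big\{T(y)+\frac{\|y-u+\gamma\zeta\|^2}{2\gamma}\Big\}.$$

This function is convex and nonnegative, its gradient is $\gamma^{-1}$-Lipschitz, and $M_\gamma\le\gamma\nu^2/2$ on $S$. Recursion (4.2) reads $u_{n+1}=u_n-\eta_n\nabla M_{\gamma_n}(u_n)$. Since $\eta_n\le\gamma_n$, convexity and the descent lemma give, for every $x\in\mathcal H$,

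$$\|u_{n+1}-x\|^2-\|u_n-x\|^2\le2\eta_n\big(M_{\gamma_n}(x)-M_{\gamma_n}(u_{n+1})\big). \tag{4.3}$$

Choosing $x\in S$ produces the error $\nu^2\lambda_n\gamma_n^2$ behind (A4). We instead choose $x$ between a solution and a weighted average of the past iterates.

**Proposition 4.1.** *Let $(\gamma_n)$ be nonincreasing, and suppose that $\gamma_nt_n<\Gamma$ for all $n<N$, where $N\le\infty$. There are numbers $q_n\ge0$, with $q_1=\nu^2\Gamma$, such that*

$$\|u_{n+1}-z\|^2+q_{n+1}\le\|u_n-z\|^2+q_n\qquad\text{for all }z\in S\text{ and }n<N. \tag{4.4}$$

*Proof.* Set

$$\theta_n=\frac{\gamma_nt_{n-1}}{\Gamma},\qquad r_n=\frac{\theta_n}{1-\theta_n},\qquad \kappa_n=\frac{\eta_n\gamma_n}{\Gamma-\gamma_nt_{n-1}} .$$

For $n<N$ we have $\kappa_n\in(0,1)$ and

$$(1-\kappa_n)t_{n-1}+\kappa_n\Gamma/\gamma_n=t_n . \tag{4.5}$$

Starting from $p_1=u_1$ and $m_1=\nu^2/2$, define

$$t_np_{n+1}=(1-\kappa_n)t_{n-1}p_n+\frac{\kappa_n\Gamma}{\gamma_n}u_{n+1},\qquad m_{n+1}=(1-\kappa_n)m_n+\kappa_n\frac{M_{\gamma_n}(u_{n+1})}{\gamma_n},$$

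and put

$$q_n=r_n\|u_n-p_n\|^2+2\Gamma m_n .$$

None of these quantities depends on $z$. Moreover $q_n\ge0$ and $q_1=\nu^2\Gamma$.

Fix $z\in S$ and rescale $M_\gamma$ around $z$:

$$\Phi_\gamma(v)=\frac{M_\gamma(z+\gamma v)}{\gamma}=\mathbb E\min_y\Big\{\frac{T(z+\gamma y)}{\gamma}+\frac12\|y-v+\zeta\|^2\Big\}.$$

This function is convex in $v$. It is also nondecreasing in $\gamma$, because $T(z)=0$ and the difference quotients of a convex function are monotone.

Let $v_n=t_{n-1}(p_n-z)/\Gamma$. By (4.5),

$$v_{n+1}=(1-\kappa_n)v_n+\kappa_n\frac{u_{n+1}-z}{\gamma_n}.$$

We claim that $\Phi_{\gamma_n}(v_n)\le m_n$. This holds for $n=1$, since $v_1=0$. If it holds for $n$, then

$$\Phi_{\gamma_{n+1}}(v_{n+1})\le\Phi_{\gamma_n}(v_{n+1})\le(1-\kappa_n)m_n+\kappa_n\frac{M_{\gamma_n}(u_{n+1})}{\gamma_n}=m_{n+1}.$$

Now apply (4.3) with

$$x=z+\gamma_nv_n=(1-\theta_n)z+\theta_np_n .$$

By the claim, $M_{\gamma_n}(x)\le\gamma_nm_n$. The right side of (4.3) is therefore at most

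$$\frac{2\eta_n\gamma_n}{\kappa_n}(m_n-m_{n+1})=2\Gamma(1-\theta_n)(m_n-m_{n+1}).$$

The left side of (4.3) is affine in $x$. Dividing by $1-\theta_n$, we obtain

$$\|u_{n+1}-z\|^2+r_n\|u_{n+1}-p_n\|^2+2\Gamma m_{n+1}\le\|u_n-z\|^2+q_n . \tag{4.6}$$

Finally, let $r_n'=\gamma_nt_n/(\Gamma-\gamma_nt_n)$, so that $r_n'\ge\max\{r_n,r_{n+1}\}$. By (4.5),

$$u_{n+1}-p_{n+1}=(1-\kappa_n)\frac{t_{n-1}}{t_n}(u_{n+1}-p_n)=\frac{r_n}{r_n'}(u_{n+1}-p_n).$$

Hence $r_{n+1}\|u_{n+1}-p_{n+1}\|^2\le r_n\|u_{n+1}-p_n\|^2$, and (4.4) follows from (4.6). ∎

**Proposition 4.2.** *Let $\sum_n\eta_n=\infty$ and $\gamma_n\to0$. Suppose either that $\zeta=0$, or that $(\gamma_n)$ is nonincreasing and (B) holds. Then every sequence satisfying (4.2) converges weakly to a point of $S$.*

*Proof.* Inequality (4.4) holds for all $n$. In the first case it follows from (4.3), with $q_n=0$, and in the second from Proposition 4.1. Thus $(u_n)$ is bounded, and $\|u_n-z\|^2+q_n$ converges for each $z\in S$. By subtraction, $\langle u_n,z-z'\rangle$ converges for all $z,z'\in S$. So at most one weak cluster point lies in $S$, and it remains to show that every weak cluster point does.

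Let $\varphi(x)=\min_y\{T(y)+\frac12\|y-x\|^2\}$. This function is nonnegative, convex and continuous, with zero set $S$. It suffices to prove that $\varphi(u_n)\to0$.

The map $Q=\operatorname{prox}_{\gamma T}$ satisfies, for all $x$ and $y$,

$$\varphi(Qx)\le T(Qy)+\tfrac12\|Qy-Qx\|^2\le T(y)+\tfrac12\|y-x\|^2 .$$

Hence $\varphi\circ Q\le\varphi$. Since $\varphi$ is convex with $1$-Lipschitz gradient,

$$\varphi(u_{k+1})\le(1-\lambda_k)\varphi(u_k)+\lambda_k\mathbb E\varphi(u_k-\gamma_k\zeta)\le\varphi(u_k)+\tfrac12\nu^2\eta_k\gamma_k . \tag{4.7}$$

When $\gamma_k\le1$, Jensen's inequality gives $M_{\gamma_k}\ge\varphi$. Then (4.3) yields

$$2\eta_k\varphi(u_{k+1})\le\|u_k-\overline w\|^2-\|u_{k+1}-\overline w\|^2+\nu^2\eta_k\gamma_k . \tag{4.8}$$

Fix $\tau>0$. For large $n$, let $j$ be the largest index with $\sum_{k=j}^{n-1}\eta_k\ge\tau$. As $n\to\infty$, we have $j\to\infty$ and $\sum_{k=j}^{n-1}\eta_k\gamma_k\to0$. By (4.7), $\varphi(u_n)\le\varphi(u_{k+1})+o(1)$ uniformly for $j\le k<n$. Summing (4.8) over these $k$ gives

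$$\limsup_n\varphi(u_n)\le\frac{\sup_k\|u_k-\overline w\|^2}{2\tau}.$$

Let $\tau\to\infty$. ∎

### 4.2. Comparison with the algorithm

Set

$$g_n=G_n-\nabla L(\overline w),\qquad d_n=\frac{w_n-y_n}{\gamma_n},\qquad D_n=\langle\nabla L(w_n)-\nabla L(\overline w),w_n-\overline w\rangle\ge0 .$$

Then $w_{n+1}=w_n-\eta_nd_n$ and $d_n-G_n\in\partial R(y_n)$. We use copies $\zeta_n$ of $\zeta$, with $\zeta_n$ independent of $\mathcal A_n$, and constants $K\ge\beta$ and $\delta\ge0$ such that

$$\mathbb E_n\|g_n-\zeta_n\|^2\le KD_n+\delta^2 . \tag{4.9}$$

By (4.1), two choices are available.

- **Choice I.** In model (S), take $\zeta_n=\nabla F(\overline w,\xi_n)-\nabla L(\overline w)$. Then (4.9) holds with $K=\beta$ and $\delta=0$, and $\nu=\sigma$.
- **Choice II.** In either model, take $\zeta_n=0$. Then (4.9) holds for some $K$ and $\delta$, and $\nu=0$.

**Lemma 4.3.** *Assume (4.9) and $4K\gamma_n\le1$, and let $\rho_n=D_n+\frac12\gamma_n\mathbb E_n\|d_n\|^2$. Then*

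$$\mathbb E_n\|w_{n+1}-\overline w\|^2\le\|w_n-\overline w\|^2-\eta_n\rho_n+4(\nu^2+\delta^2)\eta_n\gamma_n . \tag{4.10}$$

*Let $u_n$ be square integrable and $\mathcal A_n$-measurable, and let $u_{n+1}$ be its image under the map (4.2). Then*

$$\mathbb E_n\|w_{n+1}-u_{n+1}\|^2\le\|w_n-u_n\|^2+\chi_n,\qquad \chi_n=3\eta_n\gamma_n(K\rho_n+\delta^2)+2\nu^2\eta_n^2 . \tag{4.11}$$

*Proof.* We drop the index $n$ where possible. By (4.9),

$$\mathbb E_n\|g\|^2\le2\nu^2+2KD+2\delta^2 . \tag{4.12}$$

The first inequality is a variant of the quasi-Fejér estimate of [18]. Since $-\nabla L(\overline w)\in\partial R(\overline w)$, monotonicity of $\partial R$ gives $\langle d-g,w-\overline w-\gamma d\rangle\ge0$. Using $\eta\le\gamma$, we get

$$\begin{aligned}\|w_{n+1}-\overline w\|^2&\le\|w-\overline w\|^2-2\eta\langle g,w-\overline w\rangle-\eta\gamma\|d\|^2+2\eta\gamma\langle g,d\rangle\\&\le\|w-\overline w\|^2-2\eta\langle g,w-\overline w\rangle-\tfrac12\eta\gamma\|d\|^2+2\eta\gamma\|g\|^2 .\end{aligned}$$

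Taking $\mathbb E_n$ and using (4.12) proves (4.10).

For the second inequality, put

$$y'=\operatorname{prox}_{\gamma T}(u-\gamma\zeta_n),\qquad d'=\frac{u-y'}{\gamma},\qquad e=G_n-\nabla L(w)-\zeta_n .$$

Then $u_{n+1}=u-\eta\mathbb E_nd'$ and $d'-\zeta_n-\nabla L(y')\in\partial R(y')$. The vector $e$ is $g-\zeta_n$ minus its conditional mean, so $\mathbb E_ne=0$ and $\mathbb E_n\|e\|^2\le KD+\delta^2$.

Let $s=\nabla L(w)-\nabla L(y')$. Monotonicity of $\partial R$ and (4.1) give

$$\langle d-d'-e,y-y'\rangle\ge\langle s,w-y'\rangle-\gamma\langle s,d\rangle\ge\frac{\|s\|^2}{\beta}-\gamma\|s\|\|d\|\ge-\frac{\beta\gamma^2}{4}\|d\|^2 .$$

Substitute $y-y'=w-u-\gamma(d-d')$, take $\mathbb E_n$, and apply Young's inequality:

$$2\langle\mathbb E_n(d-d'),w-u\rangle\ge\gamma\mathbb E_n\|d-d'\|^2-\gamma\mathbb E_n\|e\|^2-\frac{\beta\gamma^2}{2}\mathbb E_n\|d\|^2 . \tag{4.13}$$

Given $\mathcal A_n$, the vector $d$ is a $1$-Lipschitz function of $g$. Thus $\mathbb E_n\|d-\mathbb E_nd\|^2\le\mathbb E_n\|g\|^2$. By (4.13) and $\eta\le\gamma$,

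$$\begin{aligned}\mathbb E_n\|w_{n+1}-u_{n+1}\|^2&=\|w-u-\eta\mathbb E_n(d-d')\|^2+\eta^2\mathbb E_n\|d-\mathbb E_nd\|^2\\&\le\|w-u\|^2+\eta\gamma\mathbb E_n\|e\|^2+\frac{\beta\eta\gamma^2}{2}\mathbb E_n\|d\|^2+\eta^2\mathbb E_n\|g\|^2 .\end{aligned}$$

The bounds on $e$ and $g$ now give (4.11). ∎

### 4.3. The upper bound and the sufficient conditions

*Proof of (3.1).* Make Choice I. Write $\Delta=\mathbb E\|w_1-\overline w\|^2$ and $\Gamma_n=\max_{k\le n}\gamma_kt_k$. Since $\gamma_k\le\min\{\gamma_1,\Gamma_n/t_k\}$ for $k\le n$,

$$\sum_{k\le n}\eta_k\gamma_k^2\le\int_0^\infty\min\{\gamma_1,\Gamma_n/t\}^2\,dt=2\gamma_1\Gamma_n .$$

Multiply (4.10) at index $k$ by $\gamma_k$, take expectations and sum. As $(\gamma_k)$ is nonincreasing, we obtain

$$\sum_{k\le n}\eta_k\gamma_k\,\mathbb E\rho_k\le\gamma_1(\Delta+8\sigma^2\Gamma_n). \tag{4.14}$$

Start (4.2) from $u_1=w_1$. By (4.11) and (4.14),

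$$\mathbb E\|w_{n+1}-u_{n+1}\|^2\le\tfrac34\Delta+6\sigma^2\Gamma_n+2\sigma^2\sum_{k\le n}\eta_k^2 .$$

Proposition 4.1, with $\Gamma\downarrow\Gamma_n$, gives $\mathbb E\|u_{n+1}-\overline w\|^2\le\Delta+\sigma^2\Gamma_n$. Adding the two bounds and multiplying by $2$ proves (3.1). ∎

*Proof of sufficiency in Theorem 3.2, and of (i)⇒(ii) and (i)⇒(iii) in Theorem 3.3.* In all these cases $\gamma_n\to0$. This property and (A4) are preserved by rearrangement. Discarding finitely many steps preserves all the hypotheses, so we may assume $4K\gamma_n\le1$ for all $n$.

For Theorem 3.2, make Choice I. Then (4.14), (B) and (RM) give $\sum_n\mathbb E\chi_n<\infty$. For Theorem 3.3, make Choice II. Then (4.10) and (A4) give $\sum_n\eta_n\mathbb E\rho_n<\infty$, and again $\sum_n\mathbb E\chi_n<\infty$.

For each $j$, let $(u^j_n)_{n\ge j}$ solve (4.2) with $u^j_j=w_j$. By Proposition 4.2, it converges weakly to some $z_j\in S$. Put $\Delta_j=\sup_{n\ge j}\|w_n-u_n^j\|$. Optional stopping in (4.11) gives, for every $\epsilon>0$,

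$$\mathbb P(\Delta_j>\epsilon)\le\epsilon^{-2}\sum_{n\ge j}\mathbb E\chi_n .$$

Hence $\Delta_j\to0$ almost surely along a deterministic subsequence. Weak lower semicontinuity of the norm gives $\|z_i-z_j\|\le\Delta_i+\Delta_j$. So along this subsequence $z_j$ converges strongly to some $z\in S$. For every unit vector $x$,

$$\limsup_n|\langle w_n-z,x\rangle|\le\Delta_j+\|z_j-z\| .$$

Letting $j\to\infty$ along the subsequence shows that $w_n\rightharpoonup z$. ∎

## 5. Counterexamples

Condition (RM) is necessary in both models, already on $\mathbb R$ with $R=0$. If $\sum_n\eta_n<\infty$, take $L(w)=w^2/(8\gamma_1)$, exact gradients and $w_1=1$. Then $w_n$ has a positive limit. If $\sum_n\eta_n^2=\infty$, take $L=0$ and independent fair signs $G_n$. Then $\sum_n\eta_nG_n$ diverges almost surely.

In the remaining examples $L=0$, $w_1=0$, and the $G_n$ are independent and centered, with $\mathbb E\|G_n\|^2\le C$. We compare $(w_n)$ with the deterministic sequence

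$$u_1=0,\qquad u_{n+1}=(1-\lambda_n)u_n+\lambda_n\mathbb E\operatorname{prox}_{\gamma_nR}(u_n-\gamma_nG_n). \tag{5.1}$$

**Lemma 5.1.** *We have $\mathbb E\|w_{n+1}-u_{n+1}\|^2\le C\sum_{k\le n}\eta_k^2$. If $\sum_n\eta_n^2<\infty$, the following hold.*

*(i) If $(u_n)$ is unbounded, then $(w_n)$ is almost surely unbounded.*

*(ii) If $\dim\mathcal H<\infty$ and the cluster set of $(u_n)$ contains a nontrivial segment, then $(w_n)$ almost surely fails to converge.*

*Proof.* The map in (5.1) is nonexpansive and sends $w_n$ to $\mathbb E_nw_{n+1}$. The conditional variance of $w_{n+1}$ is at most $C\eta_n^2$. Hence

$$\mathbb E_n\|w_{n+1}-u_{n+1}\|^2\le\|w_n-u_n\|^2+C\eta_n^2 .$$

This gives the first claim. If $\sum_n\eta_n^2<\infty$, then $\|w_n-u_n\|$ almost surely has a finite limit, which proves (i). If also $w_n\to w$, all cluster points of $(u_n)$ lie on a sphere centered at $w$. A sphere contains no segment, which proves (ii). ∎

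In Sections 5.2–5.4, $R$ is the sum of a Lipschitz function and the indicator of a closed convex set containing every $u_n$. Consequently $\|u_{n+1}-u_n\|=O(\eta_n)$.

### 5.1. Proof of (3.2) and of Theorem 3.2(a)

On $\ell^2\times\mathbb R$, let $G_n=(0,\pm1)$ with fair signs. Given indices $n_k$ with $t_{n_k}\ge\gamma_{n_k}$, numbers $\epsilon_k>0$ with $\sum_k\epsilon_k\le\frac12$, and $\mu_k\in[0,1]$, define

$$R(a,b)=\sum_k\Big[\epsilon_k(|b|-\ell_ka_k)_++\frac{\mu_k}{2}a_k^2\Big],\qquad \ell_k=\Big(\frac{\gamma_{n_k}}{4\epsilon_kt_{n_k}}\Big)^{1/2}.$$

Since $\epsilon_k^2\ell_k^2\le\epsilon_k/4$, this convex function is finite and continuous. It attains its minimum at $0$. By symmetry, the $b$-coordinate of every $u_n$ is zero.

Let $(a',b')=\operatorname{prox}_{\gamma R}(a,\pm\gamma)$. As $R$ is $\frac12$-Lipschitz in $b$, we have $|b'|\ge\gamma/2$. Minimizing in the $k$-th coordinate alone shows that

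$$a_k'=\frac{a_k+\gamma\epsilon_k\ell_k}{1+\gamma\mu_k}\qquad\text{if }a_k\ge0\text{ and }\ell_k(a_k+\gamma\epsilon_k\ell_k)\le\frac\gamma2 . \tag{5.2}$$

By induction, (5.2) applies at every step $n\le n_k$. Indeed, at such a step $0\le a_k\le\epsilon_k\ell_kt_{n-1}$. Therefore $\ell_ka_k\le\gamma_{n_k}/4\le\gamma_n/4$, while $\epsilon_k\ell_k^2\le\frac14$. For $\mu_k=0$, the $k$-th coordinate of $u_{n_k+1}$ thus has square

$$(\epsilon_k\ell_kt_{n_k})^2=\tfrac14\epsilon_k\gamma_{n_k}t_{n_k}. \tag{5.3}$$

This coordinate depends continuously on $\mu_k$, and does not depend on the other terms of $R$.

To prove Theorem 3.2(a), take $\epsilon_k=2^{-k-1}$ and choose $n_k$ with $\gamma_{n_k}t_{n_k}\ge4^k$ and $t_{n_k}\ge\gamma_{n_k}$. Take $\mu_k>0$ so small that at least half of (5.3) is retained. Then $0$ is the unique minimizer and $(u_n)$ is unbounded. Lemma 5.1(i) applies. This also completes the proof of necessity in Theorem 3.2.

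To prove (3.2), keep a single term, with $\epsilon_1=\frac12$, $\mu_1=0$ and $n_1=k$. The first coordinate of $u_n$ never decreases, because $R$ is nonincreasing in that coordinate. So $\|u_{n+1}\|^2\ge\gamma_kt_k/8$. Put $X=\gamma_kt_k/16$ and $Y=\sum_{j\le n}\eta_j^2$. Lemma 5.1 gives $\mathbb E\|w_{n+1}\|^2\ge X-Y$, whereas the instance $R=0$ gives exactly $Y$. Since $\max\{X-Y,Y\}\ge(X+Y)/3$, one of these two instances satisfies (3.2). ∎

### 5.2. Proof of Theorem 3.2(b)

For $i\in\mathbb Z$, let

$$J_i=\{n:2^{-i}\le\gamma_n<2^{1-i}\},\qquad A_i=2^{-i}\sum_{n\in J_i}\eta_n .$$

Each $J_i$ is a finite set of consecutive integers. For $n\in J_i$,

$$\gamma_nt_n\le2^{1-i}\sum_{l\le i}2^lA_l\le4\sup_lA_l .$$

Hence $(A_i)$ is unbounded. Choose $i_k\ge0$ with $i_{k+1}\ge i_k+5$ and $A_{i_k}\ge30\cdot4^k$, and put $h_k=2^{-i_k}$. On $\mathbb R^2$, let $G_n=(0,\pm1)$ and

$$R(a,b)=\iota_{[-1,1]}(a)+\sum_{j\ge1}4^{-j}\Big(|b|-\frac{h_j}{8}\big(2+(-1)^ja\big)\Big)_+ .$$

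The solution set is $[-1,1]\times\{0\}$. By symmetry, $u_n=(a_n,0)$.

In a neighborhood of the set $\{|a|\le1,\ \frac23h_k\le|b|\le2h_k\}$, the positive terms of the series are exactly those with $j\ge k$. For $n\in J_{i_k}$, the optimality condition therefore gives

$$\operatorname{prox}_{\gamma_nR}(a_n,\pm\gamma_n)=\Big(P(a_n+\gamma_nf_k),\ \pm\gamma_n\Big(1-\sum_{j\ge k}4^{-j}\Big)\Big),\qquad f_k=\frac18\sum_{j\ge k}(-1)^j4^{-j}h_j .$$

Here $4^{-k}h_k/10\le(-1)^kf_k\le1/32$. So during $J_{i_k}$ we have $a_{n+1}=a_n+\eta_nf_k$ as long as $(-1)^ka_n\le\frac12$. Since $\sum_{n\in J_{i_k}}\eta_n|f_k|\ge3$, the quantity $(-1)^ka_n$ exceeds $\frac12$ at some time in this block or at its end.

This holds for every $k$, and $a_{n+1}-a_n\to0$. Thus every point of $[-\frac12,\frac12]\times\{0\}$ is a cluster point of $(u_n)$, and Lemma 5.1(ii) applies. ∎

### 5.3. Proof of (ii)⇒(i) in Theorem 3.3

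We know that (RM) is necessary. Suppose that it holds and that $\sum_n\lambda_n\gamma_n^2=\infty$. Take $\mathcal H=\mathbb R$, $R=\iota_{[-1,1]}$ and $\pi_n=\gamma_n^2/(9\gamma_1^2)$. For deterministic signs $s_n$, let

$$\gamma_nG_n=\begin{cases}4s_n&\text{with probability }\pi_n,\\-4s_n\pi_n/(1-\pi_n)&\text{otherwise.}\end{cases}$$

Then $\mathbb EG_n=0$ and $\mathbb EG_n^2\le2/\gamma_1^2$, so we are in model (M). If $s_nu_n\le\frac12$, only the first outcome is clipped by the projection, and

$$s_n(u_{n+1}-u_n)=\lambda_n\pi_n(3-s_nu_n)\ge2\lambda_n\pi_n .$$

Keep the current sign $s$ until $su_n>\frac12$, and then reverse it. Since $\sum_n\lambda_n\pi_n=\infty$, there are infinitely many reversals. The cluster set of $(u_n)$ contains $[-\frac12,\frac12]$, and Lemma 5.1(ii) applies. ∎

### 5.4. Proof of (iii)⇒(i) in Theorem 3.3

By Theorem 3.2, (iii) implies (RM) and $\gamma_n\to0$. Suppose that $\sum_n\lambda_n\gamma_n^2=\infty$. We alternate large steps, which lift the mean iterate off a constraint, with small steps, which bring it back along a slanted direction. Subscripts of $\gamma$ and $\eta$ refer to the original order.

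*The permutation.* Put $h_0=1$ and $\epsilon_1=\frac12$. We list the indices in stages $i=1,2,\dots$. Before stage $i$, finitely many indices have been listed and $h_0\ge\dots\ge h_{k_0}$ have been defined. Reserve unused indices $n_{k_0+1}<\dots<n_{k_1}$ such that

$$h_k:=\gamma_{n_k}<\frac{h_{k_0}}{16}\quad(k_0<k\le k_1),\qquad\sum_{k=k_0+1}^{k_1}\eta_{n_k}h_k\ge100 .$$

Set $s_k=(-1)^i$ for these $k$. For each such $k$ in turn, list *round $k$*, which consists of:

1. a finite batch of unused, unreserved indices with $\gamma_n\le h_k/20$ and $\sum\eta_n\ge\gamma_1/\epsilon_k$;
2. the index $n_k$.

Let $\tau_k$ be the sum of the $\eta_n$ in the round, and put $\epsilon_{k+1}=\min\{\epsilon_k/2,\,2^{-k}/\tau_k\}$. End the stage with the smallest unused index. All these choices are possible because $\gamma_n\to0$ and $\sum_n\eta_n=\sum_n\eta_n\gamma_n=\infty$. Every index is listed exactly once.

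*The problem.* On $\mathbb R^2$, take the noise $(0,\pm1)$ and

$$R(a,b)=\iota_{[-1,1]\times[0,\infty)}(a,b)+\sum_{j\ge1}\epsilon_j\Big(b-\frac{h_j}{8}(2+s_ja)\Big)_+ .$$

Consider a step of (5.1) from $(a,b)$, with parameters $\lambda$, $\gamma$ and $\eta=\lambda\gamma$. The two proximal points have the form

$$a'=P\Big(a+\frac\gamma8\sum_j\omega_js_jh_j\Big),\qquad b'=\Big(b\pm\gamma-\gamma\sum_j\omega_j\Big)_+ . \tag{5.4}$$

The multipliers $\omega_j\in[0,\epsilon_j]$ depend on the sign and have sum at most $1$. They satisfy $\omega_j=\epsilon_j$ if $b'>3h_j/8$, and $\omega_j=0$ if $b'<h_j/8$.

*The second coordinate.* By (5.4), the new value of $b$ is at most $\max\{b,\gamma\}$. In particular $0\le b\le\gamma_1$ at all times. Suppose that $b>h_k/2$ at a step in the batch of round $k$. Then both values of $b'$ exceed $3h_k/8$, so $b$ decreases by at least $\eta\epsilon_k$. It follows that $b\le h_k/2$ at the end of the batch. These facts also show that $b\to0$.

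*The first coordinate.* Fix a stage, with sign $s$, and consider the steps from its first reserved index to its last. During these steps, $b$ and $\gamma$ are at most $h_{k_0+1}$. Hence $b'<h_{k_0}/8$, and $\omega_j=0$ for $j\le k_0$.

Suppose that $sa\le\frac12$ before and after each of these steps. Then the projection $P$ in (5.4) can only increase $sa'$. In round $k$, consider

$$V=sa+\frac{h_kb}{8}.$$

By (5.4), each step changes $V$ by at least

$$\frac\eta8\,\mathbb E\sum_j\omega_j(ss_jh_j-h_k)\ge-\frac{\eta\epsilon_{k+1}}{2},$$

because the terms with $k_0<j\le k$ are nonnegative and $\sum_{j>k}\epsilon_j\le2\epsilon_{k+1}$. These losses total at most $\frac12\sum_k\tau_k\epsilon_{k+1}\le\frac12$.

At the reserved index we have $\gamma=h_k$ and $b\le\gamma/2$. For the minus sign, taking the positive part in (5.4) raises $b'$ by at least $\gamma/2$. This gives $V$ an additional increase of at least $\eta_{n_k}h_k/32$.

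Since $b\le1$, replacing $h_k$ by $h_{k+1}$ between rounds, and finally passing from $V$ to $sa$, costs at most $\frac18$ in total. Initially $V\ge-1$. So after the last reserved step

$$sa\ge-1+\frac{100}{32}-\frac12-\frac18>\frac12,$$

a contradiction.

Thus $sa>\frac12$ at some time in every stage. The signs alternate, the increments tend to zero, and $b\to0$. The cluster set therefore contains $[-\frac12,\frac12]\times\{0\}$. By Lemma 5.1(ii), the rearranged schedule is not admissible for (S). ∎

## 6. Conclusion

Relaxation reduces the variance of an SPG step, but leaves the bias caused by applying a proximity operator to a noisy point. Condition (RM) controls the variance. Under a fixed sampling law and nonincreasing step-sizes, the bias is controlled exactly by the boundedness of $\gamma_nt_n$. If the law or the order of the steps can be chosen adversarially, the whole sum $\sum_n\lambda_n\gamma_n^2$ must be finite.

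We have not characterized the individual non-monotone schedules that are admissible for sampling. By Theorems 3.2 and 3.3, any such criterion must depend on the order of the steps.

## Appendix A. Proof of Proposition 3.5

Make Choice II. Put $x_n=\|w_n-\overline w\|$ and $x_n'=\|\mathbb E_nw_{n+1}-\overline w\|$. For large $n$, (4.10) and Jensen's inequality give

$$x_n'^2\le x_n^2-\eta_n\big(\phi(x_n)-4\delta^2\gamma_n\big).$$

The conditional variance of $w_{n+1}$ is at most $\eta_n^2(K\beta x_n^2+\delta^2)$.

Fix $r>0$ and let $V_n=(x_n-r)_+^2$. For large $n$, we have $x_n'\le r$ when $x_n\le r/2$, and $x_n'^2\le x_n^2-\eta_n\phi(r/2)/2$ otherwise. The function $v\mapsto(\sqrt v-r)_+^2$ is nondecreasing, with derivative at least $\frac12$ for $v\ge4r^2$. Also, the squared distance to a ball has a $2$-Lipschitz gradient. Hence, for large $n$ and some constant $C_r$,

$$\mathbb E_nV_{n+1}\le(1+C_r\eta_n^2)V_n+C_r\eta_n^2-\tfrac14\eta_n\phi(r/2)\mathbf 1_{\{x_n\ge3r\}} .$$

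By the Robbins–Siegmund theorem and (RM), almost surely $V_n$ converges and $x_n<3r$ infinitely often. Thus $\limsup_nx_n\le3r$. Let $r\to0$ along a sequence. ∎
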